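\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ly}{\mathcal{L}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Conduction Delays and Convergence of Symmetric Neural Networks\\ in Three-Dimensional Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies firing-rate networks, finite or continuous, with symmetric connections and with delays equal to Euclidean distance divided by a conduction speed. We prove that Hopfield's convergence theorem holds, with an explicit Lyapunov functional, above a critical speed given by the bottom of the spectrum of the matrix ``weight times distance''. For finite networks this speed is exact: below it, some choice of response functions and of undelayed symmetric couplings produces a stable rhythm. Among geodesic spaces, the criterion is valid only in convex subsets of $\R^3$. For Hebbian neural fields in dimension two or three with exponentially distributed connection lengths, the critical speed is zero, so that no delay and no gain can sustain a wave. Within a natural class we find all connection profiles with this property. We also prove a version, uniform in time, for large networks of stochastic spiking neurons.
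\end{abstract}

\section{Introduction}

Signals between neurons travel at finite speed, and the resulting delays are often held responsible for the waves and rhythms of neural tissue. The same tissue is expected to store memories as static attractors. To reconcile the two views one has to know when delays set a network in motion and when they do not.

At the macroscopic scale, the question is studied with the neural fields of Wilson, Cowan and Amari \cite{WC,Am}. A finite speed leads to wave equations \cite{JH}, and bifurcation theory finds oscillations and travelling waves for particular kernels \cite{AH,Co,Se}. The general stability results require weak coupling or short delays \cite{FF,VF}.

At the scale of individual neurons, the starting point is the theorem of Cohen, Grossberg and Hopfield \cite{CG,Ho}: a network with symmetric connections and no delays decreases an energy and comes to rest. Marcus and Westervelt showed that a delay can destroy this property \cite{MW}. Ye, Michel and Wang proved that it persists when the product of gain, delay and norm of the delayed weights, summed over the delays, is small \cite{Y1,Y2}. Results for long delays rest on contraction, which leaves a single equilibrium (see \cite{RW}), on monotonicity, which constrains the signs of the weights \cite{Sm}, or on a special symmetry in discrete time \cite{HLH}. In these works the delays are unrelated parameters.

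Conduction delays are not unrelated parameters: they are distances. Gosselin, Lotz and Wambst \cite{GLW} build their field theory of spiking neurons on the delay $|Z-Z_1|/c$. They expand their equation for frequencies in powers of $|Z-Z_1|$ and obtain a wave equation. Its damping coefficient contains the first moment $\int|Z-Z_1|\,T(Z,Z_1)\,dZ_1$ of the transfer function $T$, and the sign of this coefficient decides whether waves decay or grow. Such an expansion is only justified for short delays, and the authors go on to ask what happens beyond it.

The present paper shows that, for symmetric rate networks in three-dimensional space, the first-order coefficient controls the full nonlinear dynamics, whatever the length of the delays. It has to be read as an operator $\Gamma$, which we call the friction operator. If $\Gamma$ is positive definite, every solution settles. If a finite network has a negative direction of $\Gamma$, it can be given a stable rhythm without any change in its delayed connections, by a choice of response functions and of undelayed symmetric couplings. This fixes an exact critical speed.

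The criterion involves the lowest eigenvalue of an operator and not its norm, so that it is not a smallness condition. For Hebbian fields whose connection lengths follow the exponential distance rule observed in cortex \cite{ER}, in dimension two or three, it holds at every speed and every gain. To our knowledge, no convergence theorem of this generality was available for multistable networks with weights of both signs. The conclusion is false for the bounded Gaussian and exponential profiles commonly used in neural field theory.

The proof has two steps. First, the work done by the delays is written as a quadratic form in the time derivative of the firing rates. This is the passivity argument of control theory, in the form given by Angeli \cite{An}. The idea that passivity is also necessary, when the rest of the system is arbitrary, is found in \cite{CH}. Second, Archimedes' theorem on the sphere turns this form into an average of $\Gamma$ over plane fronts moving at speed $c$. In Fourier variables this is the classical fact that $\sin|Z|/|Z|$ is positive definite on $\R^3$. The closest earlier instance that we know is the wave equation with point nonlinearities \cite{NP}. It reduces to a delayed system with the particular weights $1/|Z_i-Z_j|$ and has a conserved energy. Here the symmetric weights are arbitrary and no wave equation is available.

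The plan is the following. Section 2 describes the system. Section 3 introduces the friction operator. Section 4 states the convergence theorem. Section 5 shows that the critical speed and the geometry are sharp. Section 6 treats Hebbian transfer functions. Section 7 turns to spiking neurons and to the frequency equation of \cite{GLW}. Section 8 concludes. The proofs are given in the appendices.

\section{Individual dynamics and energy of the system}

\subsection{Individual dynamics}

The cells are labelled by a finite measure space $(\Omega,\rho)$. Cell $x$ has a position $Z_x\in\R^3$, a potential $u(t,x)$ and a firing frequency
\begin{equation*}
\omega(t,x)=F(x,u(t,x)).
\end{equation*}
Signals travel at speed $c$, so that the delay between two cells is $\tau(x,y)=|Z_x-Z_y|/c$. The potentials satisfy
\begin{equation}
\mu\,\dot u=-u+J+A\omega+T_\tau\omega,\qquad
T_\tau\omega(t,x)=\int T(x,y)\,\omega\big(t-\tau(x,y),y\big)\,d\rho(y). \label{net}
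\end{equation}
Here $\mu(x)$ is a time constant and $J(x)$ a static external current. The kernel $T$ is the transfer function, and the operator $A$ collects the couplings that act without delay.

\subsection{Assumptions}

All functions are measurable, and we assume throughout:
\begin{itemize}
\item The positions are bounded. The transfer function is symmetric, and $\Lambda=\sup_x\int|T(x,y)|\,d\rho(y)$ is finite.
\item $A$ is the sum of a multiplication by a bounded function (the self-coupling) and of an integral operator whose kernel satisfies the same conditions as $T$.
\item $J$ and $F$ are bounded. The response function $F(x,\cdot)$ is nondecreasing, with Lipschitz constant at most $\beta(x)$. The functions $\mu$ and $\beta$ are bounded above and away from zero.
\end{itemize}
A constant added to $F$ can be absorbed in $J$, so the sign of $F$ plays no role.

We set $h=\sup_x|Z_x|/c$, so that $\tau\le2h$. A solution is a continuous function of time with values in the bounded measurable functions on $\Omega$. By Picard iteration, a history on $[-2h,0]$ determines a unique global solution. Both $u$ and $\dot u$ are bounded for $t>0$.

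A \emph{finite network} is the case $\Omega=\{1,\dots,N\}$, with counting measure, distinct positions and $T_{ii}=0$. Then $A$ is any symmetric matrix. A neural field is the case of a region or a surface in space. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\rho)$, and we identify a kernel with its operator. Inequalities between operators are meant as quadratic forms. The entrywise product is written $\circ$, and $\sinc s=\sin s/s$.

\subsection{Static equilibria and energy}

The static equilibria solve $u=J+(A+T)\omega$ and do not depend on $c$. We say that a solution \emph{settles} if
\begin{equation*}
\|\dot u(t)\|\to0\quad\text{and}\quad\|u(t)-J-(A+T)\omega(t)\|\to0\qquad(t\to\infty).
\end{equation*}
This excludes rhythms and persistent waves. Hopfield's energy is
\begin{equation*}
\E(u)=\int\Big((u-J)\,\omega-\int_0^{u}F(x,s)\,ds\Big)d\rho(x)-\frac12\langle\omega,(A+T)\omega\rangle .
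\end{equation*}
Along a solution of (\ref{net}), for almost every $t>0$,
\begin{equation}
\frac{d\E}{dt}=-\langle\mu\dot u,\dot\omega\rangle-\langle\dot\omega,T\omega-T_\tau\omega\rangle . \label{bal}
\end{equation}
The first term is at most $-\langle m\dot\omega,\dot\omega\rangle$, where
\begin{equation*}
m(x)=\mu(x)/\beta(x).
\end{equation*}
The second term is due to the delays and has no sign.

\section{The friction operator}

\subsection{Local approximation}

To first order in the delays, $T\omega-T_\tau\omega$ equals $R\dot\omega/c$, where
\begin{equation*}
R(x,y)=T(x,y)\,|Z_x-Z_y| .
\end{equation*}
In this approximation the energy decreases as soon as the \emph{friction operator}
\begin{equation*}
\Gamma=m+\frac1c\,R
\end{equation*}
is positive. We therefore define the \emph{critical speed}
\begin{equation}
c_*=\max\Big\{0,\;-\inf\operatorname{spec}\big(m^{-1/2}R\,m^{-1/2}\big)\Big\}. \label{cstar}
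\end{equation}
It does not depend on $A$, on $J$, or on the shape of the response functions. For $c>c_*$ we have
\begin{equation}
\Gamma\ge\gamma:=(1-c_*/c)\inf m>0 . \label{gam}
\end{equation}
For $c<c_*$ the quadratic form of $\Gamma$ takes negative values.

\subsection{An exact identity}

Given a function $q(t,x)$ and a unit vector $n$, let
\begin{equation*}
q^n(t,x)=q\big(t+n\cdot Z_x/c,\;x\big).
\end{equation*}
Each cell is thus read when it is crossed by a plane front that moves in the direction $n$ at speed $c$. Let $dn$ be the uniform probability on the sphere $S^2$.

\begin{lemma}\label{L1}
If $q$ is bounded and has compact support in time, then
\begin{equation}
\int dt\iint T(x,y)\,q(t,x)\int_0^{\tau(x,y)}\!q(t-s,y)\,ds\;d\rho(x)\,d\rho(y)
=\frac1c\int dt\int_{S^2}\langle q^n(t),R\,q^n(t)\rangle\,dn . \label{id}
\end{equation}
The same holds for bounded time-periodic $q$, with $t$ integrated over one period.
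\end{lemma}

The proof is in appendix 1. For $q=\dot\omega$, the left-hand side is the time integral of $\langle\dot\omega,T\omega-T_\tau\omega\rangle$. The local approximation of this quantity becomes exact once it is evaluated on moving fronts.

\section{Convergence to static equilibrium}

\subsection{Lyapunov functional}

For a solution of (\ref{net}), let $q_t(s,x)=\dot\omega(s,x)\mathbf 1_{[0,t]}(s)$ and define
\begin{equation}
\Ly(t)=\E(u(t))+\int_{t-h}^{t+h}\int_{S^2}\langle q_t^n(s),\Gamma\,q_t^n(s)\rangle\,dn\,ds . \label{lyap}
\end{equation}
For $t\ge2h$ this is a fixed functional of the history on $[t-2h,t]$. Appendix 2 proves the following result.

\begin{theorem}\label{T1}
Assume $c>c_*$.
\begin{enumerate}
\item[(a)] $\Ly\ge\E$, the functional $\Ly$ is nonincreasing for $t\ge2h$, and every solution settles.
\item[(b)] If the initial history is constant in time, then $\E(u(t))\le\E(u(0))$ for all $t\ge0$.
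\item[(c)] If $A+T$ is compact on $L^2(\rho)$, the distance in $L^2(\rho)$ from $u(t)$ to the set of equilibria tends to zero. In a finite network with real analytic response functions of positive slope, every solution converges to a single equilibrium.
\end{enumerate}
\end{theorem}

Part (b) is the property used in associative recall. A network held at a cue and then released never leaves the energy valley of the cue.

\subsection{Stability of the equilibria}

Consider an equilibrium at which the response functions have slopes $b(x)\le\beta(x)$, bounded away from zero. A variation $e^{\lambda t}q(x)$ of the frequencies solves the linearized equation when $M(\lambda)q=0$, where
\begin{equation}
M(\lambda)=\frac{1+\mu\lambda}{b}-A-T\circ e^{-\lambda\tau}. \label{char}
\end{equation}
We call $\lambda$ a root if there is such a $q\neq0$ in $L^2(\rho)$. The operator $M(0)$ is the Hessian of the energy with respect to the frequencies.

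\begin{theorem}\label{T2}
Assume $c>c_*$. Every root with $\re\lambda\ge0$ is real. In a finite network, the number of positive roots, counted with multiplicity, equals the number of negative eigenvalues of $M(0)$.
\end{theorem}

Above the critical speed, a finite network thus has the same linearly stable equilibria as the network without delays. The proof is in appendix 3.

\subsection{Some extensions}

Real delays include a synaptic latency, axons are not straight, and their speeds vary.

\begin{proposition}\label{P1}
Every solution still settles in each of the following cases.
\begin{enumerate}
\item[(a)] We have $c>c_*$, and $\tau$ is replaced by bounded delays $\tilde\tau\ge0$, not necessarily symmetric, such that the kernel $|T|\,|\tilde\tau-\tau|$ has operator norm less than $\gamma$.
\item[(b)] $T_\tau$ is averaged over a law of speeds with compact support in $(0,\infty)$, the same for all pairs of cells, whose harmonic mean exceeds $c_*$.
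\end{enumerate}
\end{proposition}

A smallness condition is therefore needed only on the departure from Euclidean delays. The proof is in appendix 2.

\section{Oscillatory solutions}

\subsection{Below the critical speed}

\begin{theorem}\label{T3}
Fix the positions, transfer function, time constants $\mu_i$ and gain bounds $\beta_i$ of a finite network. Let $c<c_*$ and $J=0$.
\begin{enumerate}
\item[(a)] For some diagonal $A$ and some admissible response functions, there is a nonconstant periodic solution.
\item[(b)] For some symmetric $A$ and some smooth admissible response functions, there is a nonconstant periodic solution that is orbitally asymptotically stable.
\end{enumerate}
\end{theorem}

By theorems \ref{T1} and \ref{T3}, formula (\ref{cstar}) is the exact threshold for the class of finite networks with given delayed connections, time constants and gain bounds. The mechanism in (b), derived in appendix 4, is again geometric. A mode whose friction vanishes always receives a positive inertia from the delays, and so becomes an oscillator.

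\subsection{Inhomogeneous media and higher dimensions}

In an inhomogeneous medium the delay is a geodesic distance. The matrix $\Gamma=m+T\circ\tau$ makes sense for a finite network in any metric space $(X,D)$, with $\tau=D/c$, and the local approximation is unchanged. Its validity is not.

\begin{theorem}\label{T4}
Let $X$ be a geodesic metric space. The following are equivalent.
\begin{enumerate}
\item[(a)] In every finite network in $X$ whose matrix $\Gamma$ is positive definite, all solutions settle.
\item[(b)] $X$ is isometric to a convex subset of $\R^3$.
\end{enumerate}
If (b) fails, some finite network in $X$ with $\Gamma$ positive definite and $A$ diagonal has a nonconstant periodic solution.
\end{theorem}

The criterion is thus false in $\R^4$ and in every curved Riemannian medium. The proof is in appendix 4.

\section{Hebbian transfer functions}

\subsection{Profiles that exclude waves at every speed}

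A \emph{Hebbian field} with profile $\varphi$ is the system (\ref{net}) on a bounded set $\Omega\subset\R^d$, $d\le3$, with Lebesgue measure, $Z_x=x$, $A=0$ and
\begin{equation*}
T(x,y)=H(x,y)\,\varphi(x-y),\qquad H(x,y)=\sum_{p}\xi_p(x)\,\xi_p(y).
\end{equation*}
The stored patterns $\xi_p$ are finitely many bounded functions of arbitrary size and sign. The case $H=1$ is an ordinary neural field. The speed, currents, time constants and response functions are arbitrary, within the assumptions of section 2.2.

A locally integrable function $\psi$ is positive definite if $\iint\psi(x-y)g(x)g(y)\,dx\,dy\ge0$ for all bounded real $g$ with compact support. Appendix 5 proves the following alternative.

\begin{theorem}\label{T5}
Let $d\le3$ and $\varphi(Z)=\chi(Z)|Z|^{-\alpha}$, where $0\le\alpha<d$ and $\chi$ is continuous and even with $\chi(0)>0$.
\begin{enumerate}
\item[(a)] If $|Z|\varphi(Z)$ is positive definite on $\R^d$, every Hebbian field with profile $\varphi$ has $c_*=0$. At every speed and gain, all its solutions settle and approach the set of equilibria.
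\item[(b)] Otherwise, some Hebbian field with profile $\varphi$ has a nonconstant periodic solution.
\end{enumerate}
\end{theorem}

\subsection{Some implications}

\paragraph{Exponential distance rule.}
In a homogeneous isotropic medium, exponentially distributed connection lengths correspond to $\varphi=e^{-|Z|/\ell}/|Z|^{d-1}$. Then $|Z|\varphi$ is $e^{-|Z|/\ell}$ for $d=2$ and $e^{-|Z|/\ell}/|Z|$ for $d=3$. Both have a positive Fourier transform, so case (a) applies. It also applies to the profile $e^{-|Z|/\ell}/|Z|$ in dimension three, which is used in appendix 5.2.1 of \cite{GLW}. Since $c_*$ does not depend on $A$, any symmetric undelayed inhibition can be added, and all solutions still settle.

\paragraph{Bounded profiles and dimension one.}
If $\alpha<1$, the function $|Z|\varphi$ is continuous, vanishes at the origin and is not identically zero. It cannot be positive definite. Case (b) therefore contains the Gaussian profile, the profile $e^{-|Z|/\ell}$, and every profile of the theorem in dimension one.

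The periodic solutions in (b) are not claimed to be stable. The failure can nevertheless affect the attractors, as a variant of the triangle of \cite{MW} shows. Let $\varphi$ be continuous, positive and radial. Place three point populations on an equilateral triangle of side $r$, with $H_{ii}=1$ and $H_{ij}=-1/2$. This is a Hebbian matrix of rank two. Take $J=0$ and $F(u)=\tanh(bu)$ with
\begin{equation*}
\varphi(0)+\varphi(r)/2<1/b<\varphi(0)+\varphi(r).
\end{equation*}
By the first inequality the energy is strictly convex in $\omega$, so $u=0$ is the only equilibrium. The uniform mode has the characteristic equation $\mu\lambda+1-b\varphi(0)+b\varphi(r)e^{-\lambda r/c}=0$. By the second inequality it is unstable for small $c$.

\paragraph{Finite size.}
Let $\psi$ be continuous and positive definite, let $H$ be positive semidefinite, and take
\begin{equation}
T_{ij}=\frac{H_{ij}\,\psi(Z_i-Z_j)}{N\,|Z_i-Z_j|}\qquad(i\ne j). \label{fin}
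\end{equation}
Then $R$ is the positive semidefinite matrix $N^{-1}H\circ\psi$ with its diagonal removed. Hence
\begin{equation}
c_*\le\frac{\psi(0)}{N}\max_i\frac{\beta_iH_{ii}}{\mu_i}. \label{finc}
\end{equation}
With bounded parameters, delays of order $N$ time constants are allowed. A condition on the norm of $R$ allows only delays of order one, already for $H=1$ and $\psi=e^{-|Z|/\ell}$ in a fixed region.

\section{Spiking neurons}

\subsection{Stochastic spiking}

Consider a finite network with $A=0$, constant $\mu$ and $\beta$, and $0\le F_i\le F_{\max}$. Neuron $i$ now emits individual spikes. Its spike count $N_i$ has intensity $\omega_i(t)=F_i(U_i(t-))$, where
\begin{equation}
U_i(t)=J_i+(U_i(0)-J_i)e^{-t/\mu}+\sum_jT_{ij}\int_0^{t-\tau_{ij}}\frac{e^{-(t-\tau_{ij}-s)/\mu}}{\mu}\,dN_j(s). \label{spk}
\end{equation}
There are no spikes before time $0$. The neurons are driven by independent Poisson noises, and $|J_i|,|U_i(0)|\le K$. This is a nonlinear Hawkes process, the usual microscopic model behind neural fields (see \cite{CDLO}). We set $\sigma^2=\max_i\sum_jT_{ij}^2$.

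\begin{theorem}\label{T6}
Assume $c>c_*$. There is a constant $C$, depending only on $\mu$, $\beta$, $F_{\max}$, $K$, $\Lambda$, $h$ and $\gamma$, such that for all $0<s\le L$
\begin{equation*}
\frac1{NL}\sum_i\int_0^L\mathbb E\,|\omega_i(t+s)-\omega_i(t)|^2\,dt\le C(1+s^2)\Big(\sigma^2+\frac1L\Big).
\end{equation*}
\end{theorem}

Take for instance (\ref{fin}) with $H$ bounded, on a regular grid in the unit square or cube. Then $\Lambda$ is bounded and $\sigma^2=O(N^{-1}\log N)$. By (\ref{finc}), for any fixed speed, $\gamma$ is bounded below once $N$ is large. The frequencies therefore carry no macroscopic oscillation of fixed period as $N$ and $L$ tend to infinity, in any order.

\subsection{Quadratic integrate-and-fire populations}

The neurons of \cite{GLW} are quadratic integrate-and-fire neurons. Infinite populations of such neurons, with Lorentzian currents of centre $J$ and half-width $\Delta>0$, are described by the equations of Montbri\'o, Paz\'o and Roxin \cite{MPR}. With our coupling they read
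\begin{equation}
\dot\omega=\frac\Delta\pi+2\omega V,\qquad \dot V=V^2+J-\pi^2\omega^2+A\omega+T_\tau\omega, \label{mpr}
\end{equation}
where $V$ is the mean potential. We consider bounded solutions with $\omega$ bounded below by a positive constant.

\begin{proposition}\label{P2}
(a) If $\Delta/(\pi\omega^2)+R/c$ is bounded below by a positive constant at an equilibrium of (\ref{mpr}), the linearization has no nonreal root with $\re\lambda\ge0$.

(b) If $R\ge0$, a periodic solution of (\ref{mpr}) with $\omega V<\Delta/2\pi$ everywhere is static for almost every $x$.
\end{proposition}

For the transfer functions of theorem \ref{T5}(a), no asynchronous state of (\ref{mpr}) has an oscillatory instability, at any speed or coupling. A rhythm, if there is one, must drive the mean potential to positive values, whereas $V<0$ at every equilibrium.

\subsection{The equation for frequencies of Gosselin, Lotz and Wambst}

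When the background field is static and the transfer function does not depend on the frequencies, the equation of \cite{GLW} takes the form
\begin{equation}
\omega=F\Big(J+\frac{T_\tau\omega}{\omega}\Big). \label{glw}
\end{equation}
Here $F$ is continuous and strictly increasing, and $\Omega\subset\R^3$ is bounded. The background enters through the density of $\rho$, which is positive and bounded.

\begin{proposition}\label{P3}
Let $T(x,y)$ be a nonzero multiple of $e^{-|x-y|/\ell}/|x-y|$. Every positive, continuously differentiable, time-periodic solution of (\ref{glw}) is static for almost every $x$.
\end{proposition}

With this kernel, periodic waves in the model of \cite{GLW} cannot come from propagation alone. Under a static current they need the motion of the background or the frequency dependence of the connections. The three results of this section are proved in appendix 6.

\section{Conclusion}

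For symmetric rate networks with Euclidean conduction delays, the positivity of one operator guarantees convergence. For finite networks with arbitrary undelayed symmetric couplings, the resulting critical speed is exact. The criterion belongs to flat space of dimension at most three. In Hebbian fields with the exponential distance rule, in dimension two or three, delays only add friction. Sustained waves in such fields must have another source, such as asymmetric connections, adaptation, non-Hebbian delayed inhibition or an external drive.

Three questions remain. We have not treated the boundary case $c=c_*$. We have not located the onset of stable rhythms when all couplings between distinct cells are delayed. Finally, proposition \ref{P2} leaves open the existence of strongly synchronized rhythms in integrate-and-fire populations.

\section*{Appendix 1. Proof of lemma \ref{L1}}

Let $C_{xy}(s)=\int q(t,x)\,q(t-s,y)\,dt$. Then $C_{yx}(s)=C_{xy}(-s)$. Since $T$ and $\tau$ are symmetric, the left-hand side of (\ref{id}) equals
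\begin{equation*}
\iint T(x,y)\;\frac12\int_{-\tau(x,y)}^{\tau(x,y)}C_{xy}(s)\,ds\;d\rho(x)\,d\rho(y).
\end{equation*}
By Archimedes' theorem, a coordinate of a uniform point of $S^2$ is uniform on $[-1,1]$. Hence $n\cdot(Z_x-Z_y)/c$ is uniform on $[-\tau,\tau]$, and
\begin{equation*}
\frac12\int_{-\tau}^{\tau}C_{xy}(s)\,ds=\tau\int_{S^2}C_{xy}\Big(\frac{n\cdot(Z_x-Z_y)}c\Big)dn
=\tau\int_{S^2}\int q^n(t,x)\,q^n(t,y)\,dt\,dn .
\end{equation*}
Since $T\tau=R/c$, this is (\ref{id}). All the integrals converge absolutely. Only the invariance of $\int dt$ under shifts was used, so the periodic case is identical.

\section*{Appendix 2. Proof of theorem \ref{T1} and proposition \ref{P1}}

\subsection*{2.1 Energy inequality}

For later use we allow an extra current $e(t,x)$ on the right-hand side of (\ref{net}). Let $u$ be bounded and uniformly Lipschitz in $t\ge0$, and let the equation hold for almost every $t\ge t_0$, where $t_0\ge2h$.

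Then $\omega$ is Lipschitz in time, and
\begin{equation*}
\frac{d\E}{dt}=\langle\dot\omega,\,u-J-(A+T)\omega\rangle .
\end{equation*}
This gives (\ref{bal}), with the additional term $\langle e,\dot\omega\rangle$. The increments of $\omega$ have the sign of those of $u$ and are at most $\beta$ times as large. Hence $\mu\dot u\dot\omega\ge m\dot\omega^2$.

Define
\begin{equation*}
Q(t)=\int_{\R}\int_{S^2}\langle q_t^n(s),\Gamma q_t^n(s)\rangle\,dn\,ds .
\end{equation*}
For each cell, a shift in time does not change $\int q_t(s,x)^2ds$. Therefore (\ref{gam}) gives
\begin{equation}
Q(t)\ge\gamma\int_0^t\|\dot\omega\|^2ds. \label{Qlow}
\end{equation}
The same remark and lemma \ref{L1} give
\begin{equation*}
Q(t)=\int_0^t\Big[\langle m\dot\omega,\dot\omega\rangle+\iint T(x,y)\,\dot\omega(s,x)\Big(\omega(s,y)-\omega\big((s-\tau)_+,y\big)\Big)d\rho\,d\rho\Big]ds .
\end{equation*}
For $s\ge2h$ the double integral is $\langle\dot\omega,T\omega-T_\tau\omega\rangle$. Adding (\ref{bal}), we obtain for almost every $t\ge t_0$
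\begin{equation}
\frac d{dt}(\E+Q)\le\langle e,\dot\omega\rangle . \label{mono}
\end{equation}
Consequently, for $t\ge t_0$,
\begin{equation}
\gamma\int_0^t\|\dot\omega\|^2ds\le C_0+\int_{t_0}^t\langle e,\dot\omega\rangle\,ds,\qquad C_0=Q(t_0)+2\sup_{s\ge0}|\E(u(s))| . \label{forced}
\end{equation}

\subsection*{2.2 Parts (a) and (b)}

Take $e=0$. Since $\Gamma\ge0$, we have $\Ly\ge\E$. Let $q=\dot\omega\mathbf 1_{[0,\infty)}$ and $\mathcal D(s)=\int\langle q^n(s),\Gamma q^n(s)\rangle dn\ge0$. We have $q_t^n(s)=q^n(s)$ for $s\le t-h$, and $q_t^n(s)=0$ for $s>t+h$. Hence
\begin{equation}
\Ly(t)=\E(u(t))+Q(t)-\int_{-\infty}^{t-h}\mathcal D,\qquad\text{so that}\qquad \dot{\Ly}(t)\le-\mathcal D(t-h)\quad(t\ge2h). \label{dL}
\end{equation}
If the history is constant, then $\omega((s-\tau)_+,y)=\omega(s-\tau,y)$ for all $s\ge0$. In that case (\ref{mono}) holds from time $0$. As $Q(0)=0$ and $Q\ge0$, this proves (b).

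By (\ref{forced}), $\int_0^\infty\|\dot\omega\|^2<\infty$. Let $S=A\omega+T_\tau\omega$. The Cauchy--Schwarz inequality gives
\begin{equation*}
\int_{2h}^\infty\|T_\tau\dot\omega\|^2dt\le\Lambda^2\int_0^\infty\|\dot\omega\|^2dt,
\end{equation*}
so $\|\dot S\|$ is square integrable on $[2h,\infty)$. From $\mu\ddot u=-\dot u+\dot S$ we get, with $\bar\mu=\sup\mu$,
\begin{equation*}
\|\dot u(t)\|\le Ce^{-t/\bar\mu}+C\int_{2h}^te^{-(t-s)/\bar\mu}\|\dot S(s)\|\,ds\longrightarrow0 .
\end{equation*}
Finally,
\begin{equation}
\|u-J-(A+T)\omega\|(t)\le\bar\mu\|\dot u(t)\|+\Lambda\int_{t-2h}^t\|\dot\omega\|\,ds\longrightarrow0 . \label{res}
\end{equation}
The solution settles.

\subsection*{2.3 Part (c)}

Suppose that $A+T$ is compact. Every sequence of times tending to infinity has a subsequence along which $(A+T)\omega$ converges. By (\ref{res}), $u$ converges along this subsequence, and the limit is an equilibrium. This proves the first statement.

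For the second we use {\L}ojasiewicz's method \cite{Lo}. On the bounded trajectory the slopes are bounded below, so $\|\dot u\|$ and $\|\dot\omega\|$ are comparable. The functional $\Ly$ decreases to a limit $\E_\infty$, and
\begin{equation*}
0\le\Ly(t)-\E(u(t))\le C\int_{t-2h}^t\|\dot\omega\|^2\longrightarrow0 .
\end{equation*}
So the analytic function $\E$ equals $\E_\infty$ on the compact set of limit points of $u$. By {\L}ojasiewicz's inequality, there is $\theta\in[1/2,1)$ such that $|\E-\E_\infty|^\theta\le C\|\nabla\E\|$ near this set. The gradient is bounded by a constant times the left-hand side of (\ref{res}). Moreover, (\ref{dL}) gives $\Ly(t)-\E_\infty\ge\gamma\int_t^\infty\|\dot\omega\|^2$.

Let $t_k=k(2h+1)$, $y_k=\int_{t_k}^\infty\|\dot\omega\|^2$ and $d_k=(y_k-y_{k+1})^{1/2}$. Choose $t\in[t_{k+1}-1,t_{k+1}]$ with $\|\dot\omega(t)\|\le d_k$. At this time $\|\nabla\E\|\le Cd_k$ and $\Ly-\E\le Cd_k^2$. For large $k$ it follows that
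\begin{equation*}
y_k=y_{k+1}+d_k^2\le Cd_k^{1/\theta}.
\end{equation*}
If $d_k>0$, this yields
\begin{equation*}
d_k\le C\,\frac{y_k-y_{k+1}}{y_k^{\theta}}\le C'\big(y_k^{1-\theta}-y_{k+1}^{1-\theta}\big).
\end{equation*}
Hence $\sum d_k<\infty$. The trajectory has finite length and converges.

\subsection*{2.4 Proposition \ref{P1}}

In case (a), the solution satisfies (\ref{net}) with the extra current $e=T_{\tilde\tau}\omega-T_\tau\omega$. Take $t_0=\max(2h,\sup\tilde\tau)$. Minkowski's inequality gives
\begin{equation*}
\|e(\cdot,x)\|_{L^2(t_0,t)}\le\int|T(x,y)|\,|\tilde\tau-\tau|(x,y)\;\|\dot\omega(\cdot,y)\|_{L^2(0,t)}\,d\rho(y).
\end{equation*}
The last term of (\ref{forced}) is then at most $\gamma'\int_0^t\|\dot\omega\|^2$ for some $\gamma'<\gamma$. So $\int_0^\infty\|\dot\omega\|^2<\infty$, and the end of 2.2 applies with the delays $\tilde\tau$.

In case (b), let $\bar c$ be the harmonic mean. Let $Q_c$ be defined like $Q$, with the fronts of speed $c$ and the operator $m+R/\bar c$. We have
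\begin{equation*}
\frac{\bar c}{c}\Big(m+\frac R{\bar c}\Big)=\frac{\bar c}{c}\,m+\frac Rc,
\end{equation*}
and $\bar c/c$ has mean one. So the mean of $(\bar c/c)Q_c$ satisfies (\ref{Qlow}) and (\ref{mono}), with $h$ computed from the smallest speed. The proof ends as before.

\section*{Appendix 3. Proof of theorem \ref{T2}}

Let $\Gamma_b=\mu/b+R/c$, so that $\Gamma_b\ge\Gamma\ge\gamma$. Let $P$ be the characteristic function of a symmetric probability law $\pi$ on $\R^3$. We write $\Gamma_b\circ P$ for the sum of $\mu/b$ and of the kernel $R(x,y)P(Z_x-Z_y)/c$. With $e_k(x)=e^{ik\cdot Z_x}$ and the Hermitian product,
\begin{equation}
\langle q,(\Gamma_b\circ P)q\rangle=\int\langle e_kq,\Gamma_b\,e_kq\rangle\,\pi(dk)\ge\gamma\|q\|^2 . \label{schur}
\end{equation}
The function $\sinc(\nu|Z|/c)$ is the characteristic function of the uniform law on a sphere. For $a>0$, the function $e^{-a|Z|/c}$ is that of a Cauchy law. Their product is also a characteristic function.

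Let $\lambda=a+i\nu$ with $a\ge0$. The real and imaginary parts of $M(\lambda)$ are real symmetric operators, and
\begin{equation}
\im M(\lambda)=\nu\;\Gamma_b\circ\big(e^{-a\tau}\sinc\nu\tau\big),\qquad M'(a)=\Gamma_b\circ e^{-a\tau}. \label{imM}
\end{equation}
If $\nu\neq0$, (\ref{schur}) gives $|\im\langle q,M(\lambda)q\rangle|\ge|\nu|\gamma\|q\|^2$. So $\lambda$ is not a root.

In a finite network, $M'(a)\ge\gamma$ for $a\ge0$. The analytic eigenvalue branches of the symmetric matrix $M(a)$ therefore have derivative at least $\gamma$. A branch has a positive zero exactly when it is negative at $a=0$, and this zero is unique and simple. This gives the count.

\section*{Appendix 4. Construction of oscillations}

\subsection*{4.1 Periodic solutions with self-couplings}

The next lemma holds for any symmetric delays with zero diagonal. We write $\sat(u)=\max(-1,\min(u,1))$.

\begin{lemma}\label{L2}
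Suppose that $\Gamma\circ\sinc(\nu\tau)$ has a negative eigenvalue for some $\nu>0$. Then, for $J=0$, some diagonal $A$ and some admissible response functions, the finite network has a nonconstant periodic solution.
\end{lemma}

\begin{proof}
Let $-\kappa<0$ be the eigenvalue and $q$ a real eigenvector. If $q_i\neq0$, set
\begin{equation*}
b_i=\frac{\mu_i}{m_i+\kappa}<\beta_i,\qquad F_i=b_i\sat,\qquad A_{ii}=\frac1{b_i}-\frac1{q_i}\sum_jT_{ij}\cos(\nu\tau_{ij})\,q_j .
\end{equation*}
For these indices,
\begin{equation*}
\frac{1+i\nu\mu_i}{b_i}\,q_i=A_{ii}q_i+\sum_jT_{ij}e^{-i\nu\tau_{ij}}q_j .
\end{equation*}
Indeed, the real part is the definition of $A_{ii}$, and the imaginary part is the eigenvalue equation. Take $u_i=\varepsilon b_i^{-1}q_i\cos\nu t$, with $\varepsilon$ so small that $|u_i|\le1$.

If $q_i=0$, set $F_i=0$ and $A_{ii}=0$, and let $u_i$ be the periodic solution of its linear equation. Then $\omega=\varepsilon q\cos\nu t$, and (\ref{net}) holds.
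\end{proof}

If $c<c_*$, then $\Gamma$ has a negative eigenvalue, and so has $\Gamma\circ\sinc(\nu\tau)$ for small $\nu$. This proves theorem \ref{T3}(a).

\subsection*{4.2 Proof of theorem \ref{T3}(b)}

\paragraph{A mode without friction.}
Add to $\Gamma$ the positive multiple of the identity that makes it positive semidefinite and singular. If the kernel has dimension at least two, increase a diagonal entry at which some vector of the kernel is nonzero. This lowers the dimension of the kernel by exactly one. After finitely many steps we obtain slopes $0<b_i<\beta_i$ such that
\begin{equation*}
\Gamma_b=\diag(\mu/b)+R/c\ge0,\qquad\ker\Gamma_b=\R v,\qquad\|v\|=1 .
\end{equation*}
Choose the symmetric matrix $A$ so that $M(0)=I-vv^{\mathsf T}$ in (\ref{char}). Then
\begin{equation}
M(\lambda)=I-vv^{\mathsf T}+\int_0^\lambda\Gamma_b\circ e^{-s\tau}\,ds . \label{M0}
\end{equation}

\paragraph{The only root with $\re\lambda\ge0$ is $0$.}
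For $a>0$ the matrix $e^{-a\tau}$ is positive definite, because the Cauchy law has a positive density and the positions are distinct.

For $\nu\ne0$ the matrix $\sinc(\nu\tau)$ is also positive definite. It is the Gram matrix of the functions $e^{i\nu n\cdot Z_j/c}$ on $S^2$, and these are linearly independent. To see this, choose orthonormal vectors $e,e'$ such that the numbers $e\cdot Z_j$ are distinct. Restrict a linear relation to $n=e\sin\zeta+e'\cos\zeta$ and continue it analytically to imaginary $\zeta$. The terms then grow at distinct rates, so all the coefficients vanish.

The entrywise product of a positive definite matrix with a positive semidefinite matrix of positive diagonal is positive definite. By (\ref{imM}), there is therefore no nonreal root with $\re\lambda\ge0$. By (\ref{M0}), $M(a)$ is positive definite for $a>0$.

\paragraph{The root $0$ is double.}
Fix $j$ with $v_j\ne0$. Replace $A$ by $A-\kappa I$ and $1/b_j$ by $1/b_j+\varepsilon$. Near $\lambda=\kappa=\varepsilon=0$, the matrix $M$ has exactly one small eigenvalue. It has the form $p(\lambda,\varepsilon)+\kappa$, where
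\begin{equation*}
p(\lambda,\varepsilon)=\sum_kp_k(\varepsilon)\lambda^k
\end{equation*}
is analytic with real coefficients.

At $\varepsilon=\kappa=0$ we have $M(\lambda)v=O(\lambda^2)$, because $\Gamma_bv=0$. So the eigenvector is $v+O(\lambda^2)$. Since $M$ is symmetric, it follows that
\begin{equation*}
p(\lambda,0)=v^{\mathsf T}M(\lambda)v+O(\lambda^4),\qquad
\partial_\varepsilon p(\lambda,0)=v_j^2(1+\mu_j\lambda)+O(\lambda^2).
\end{equation*}
Let $B_{kl}=v_k(\Gamma_b)_{kl}v_l$. This matrix is nonzero and positive semidefinite, and its rows sum to zero. By (\ref{M0}), $p_0(0)=p_1(0)=0$ and
\begin{equation*}
p_2:=p_2(0)=-\frac12\sum_{k,l}B_{kl}\tau_{kl}>0,\qquad p_3:=p_3(0)=\frac16\sum_{k,l}B_{kl}\tau_{kl}^2\le0 .
\end{equation*}
To check the signs, write $B$ as a sum of matrices $aa^{\mathsf T}$ with $a\ne0$ and $\sum a_k=0$. For such a vector,
\begin{equation*}
\sum a_ka_l|Z_k-Z_l|^2=-2\Big|\sum a_kZ_k\Big|^2,\qquad
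\sum a_ka_l|Z_k-Z_l|=-C\int_{\R^3}\Big|\sum a_ke^{i\zeta\cdot Z_k}\Big|^2\frac{d\zeta}{|\zeta|^4}<0 .
\end{equation*}

\paragraph{A transversal crossing.}
For small $\nu>0$ we look for parameters at which $i\nu$ is a root. The equation $\im p(i\nu,\varepsilon)=0$ reads
\begin{equation*}
p_1(\varepsilon)-p_3(\varepsilon)\nu^2+O(\nu^4)=0 .
\end{equation*}
Since $p_1'(0)=\mu_jv_j^2\ne0$, it has a solution $\varepsilon=O(\nu^2)$. Put $\kappa=-\re p(i\nu,\varepsilon)=O(\nu^2)$.

The roots in the closed right half-plane are bounded, uniformly for small parameters. By Rouch\'e's theorem, when $\nu$ is small they all lie near $0$, where there are exactly two roots. So $\pm i\nu$ are simple roots and all the others have negative real part. At this point,
\begin{equation*}
\partial_\varepsilon p=v_j^2(1+i\mu_j\nu)+O(\nu^2),\qquad\partial_\lambda p=2i\nu\,(p_2+ip_3\nu)+O(\nu^3).
\end{equation*}
Therefore, at fixed $\kappa$,
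\begin{equation*}
\re\frac{\partial\lambda}{\partial\varepsilon}=-\re\frac{\partial_\varepsilon p}{\partial_\lambda p}=-\frac{v_j^2}{2p_2}\Big(\mu_j-\frac{p_3}{p_2}\Big)+O(\nu)<0 .
\end{equation*}
Fix such a small $\nu$, and write $A$ and $b_j$ for the modified values. We still have $b_j<\beta_j$, and $\re\,\partial\lambda/\partial b_j>0$.

\paragraph{The bifurcation is supercritical.}
Choose smooth admissible response functions which, near $0$, are $F_i(u)=b_iu$ for $i\ne j$ and $F_j(u)=b_ju-u^3$.

We use the Hopf theorem for retarded equations \cite{DGVW}. Suppose that a simple pair of roots crosses the imaginary axis transversally, that all other roots have negative real part, and that the cubic coefficient $c_1$ of the normal form $\dot z=i\nu z+c_1z|z|^2$ has negative real part. Then an orbitally asymptotically stable periodic solution exists for nearby parameters on the unstable side.

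Let $M(i\nu)q=0$ and $\phi_i=q_i/b_i$. We can take $q$ close to $v$, so that $\phi_j\ne0$. There are no quadratic terms. For $u=z\phi e^{i\nu t}+\text{c.c.}$, the resonant part of $-u_j^3$ is $-3|z\phi_j|^2z\phi_je^{i\nu t}$. Projection on the critical mode gives
\begin{equation*}
c_1=-3|\phi_j|^2\,\frac{\phi_j\big(q^{\mathsf T}(A+T\circ e^{-i\nu\tau})\big)_j}{q^{\mathsf T}M'(i\nu)\,q}=-3|\phi_j|^2\,\frac{\partial\lambda}{\partial b_j}.
\end{equation*}
Thus $\re c_1<0$. A slight increase of $b_j$ produces the stable periodic solution.

\subsection*{4.3 Proof of theorem \ref{T4}}

Theorem \ref{T1} shows that (b) implies (a). Conversely, suppose that no finite network in $X$ with $\Gamma$ positive definite and $A$ diagonal has a nonconstant periodic solution. We prove (b).

Take distinct points of $X$, with $T_{ij}=1/\tau_{ij}$ and $m_i=1+\varepsilon$. Then $\Gamma$ is the matrix of ones plus $\varepsilon I$, which is positive definite. By lemma \ref{L2}, $\sinc(\nu\tau)+\varepsilon I\ge0$. Letting $\varepsilon\to0$, we see that $\sinc(kD)$ is a positive semidefinite kernel on $X$ for every $k>0$.

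An expansion at $k=0$ gives $\sum a_ia_jD(x_i,x_j)^2\le0$ whenever $\sum a_i=0$. By Schoenberg's theorem \cite{Sc}, a metric space with this property embeds isometrically in a Hilbert space. Geodesics are mapped to segments, so the image is convex.

Suppose that the image has affine dimension at least four. It then contains a four-dimensional ball. Since $k$ is arbitrary, $\sinc|Z|$ is positive definite on $\R^4$. By Bochner's theorem it is the characteristic function of a random vector $\zeta\in\R^4$. Any three coordinates of $\zeta$ form a uniform point of $S^2$, so their squares sum to one. This forces $\zeta_i^2=1/3$ for each $i$, whereas $\zeta_1$ is uniform on $[-1,1]$. Hence the dimension is at most three.

\section*{Appendix 5. Proof of theorem \ref{T5}}

Let $\psi=|Z|\varphi$. On a bounded set, kernels that are continuous off the diagonal and bounded by $C|x-y|^{-\alpha}$, with $\alpha<d$, define compact operators on $L^2$. Their eigenfunctions with nonzero eigenvalue are continuous.

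\subsection*{5.1 Part (a)}

For bounded $q$,
\begin{equation*}
\langle q,Rq\rangle=\sum_p\iint\psi(x-y)\,(\xi_pq)(x)\,(\xi_pq)(y)\,dx\,dy\ge0 .
\end{equation*}
So $R\ge0$ and $c_*=0$. The operator $T$ is compact, and theorem \ref{T1} applies.

\subsection*{5.2 Part (b)}

If $\psi$ is not positive definite, its quadratic form takes a negative value on $L^2$ of some closed cube. For small $k>0$ the same is true of the kernel
\begin{equation*}
S(x,y)=\varphi(x-y)\sin(k|x-y|).
\end{equation*}
So there are $\kappa>0$ and a continuous real function $v\neq0$ on the cube with $Sv=-\kappa v$.

\paragraph{Choice of the domain.}
Let $U=\{|v|>\delta\}$. The measure of $\{0<|v|\le\delta\}$ tends to zero with $\delta$. Hence $S(v\mathbf 1_U)=-\kappa v+o(\delta)$ uniformly. Fix $\delta$ so small that $U$ is nonempty and $S(v\mathbf 1_U)/v\le-3\kappa/4$ on $U$.

Let $\Omega$ be the union of the dyadic cubes $Q$ of side $a$ contained in $U$. The measure of $U\setminus\Omega$ tends to zero with $a$. For $x\in\Omega$ define
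\begin{equation*}
z_0(x)=\frac1{v(x)}\int_\Omega\varphi(x-y)\,e^{-ik|x-y|}\,v(y)\,dy .
\end{equation*}
For small $a$ we have $\im z_0\ge\kappa/2$ and $|z_0|\le C_1$, with $C_1$ independent of $a$.

\paragraph{Choice of the patterns.}
Take
\begin{equation*}
H(x,y)=1+g\,a^{\alpha-d}\sum_Q\mathbf 1_Q(x)\mathbf 1_Q(y),\qquad g>0 .
\end{equation*}
This kernel is Hebbian. Inserting it in the integral above replaces $z_0$ by $z=z_0+z_1$, where for $x\in Q$
\begin{equation*}
z_1(x)=g\,a^{\alpha-d}\int_Q\varphi(x-y)\,e^{-ik|x-y|}\,\frac{v(y)}{v(x)}\,dy .
\end{equation*}
On each cube $v$ has constant sign, and $\delta\le|v|\le\sup|v|$. Since $\chi(0)>0$, there are positive constants, independent of $g$ and of small $a$, such that
\begin{equation*}
c_2\,g\le\re z_1\le C_2\,g,\qquad|\im z_1|\le C_2\,g\,a .
\end{equation*}
Take $g=(C_1+1)/c_2$, and then $a$ small. The function $z$ is bounded, with $\re z\ge1$ and $\im z\ge\kappa/4$.

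\paragraph{Choice of the cells.}
For any speed $c$, set
\begin{equation*}
\nu=kc,\qquad b=\frac1{\re z},\qquad\mu=\frac{\im z}{\nu\re z},\qquad F(x,u)=b(x)\sat(u),\qquad J=0 .
\end{equation*}
These data are admissible, and $(1+i\nu\mu)\,v/b=zv=(T\circ e^{-i\nu\tau})v$. So $u=\varepsilon b^{-1}v\cos\nu t$ solves (\ref{net}) for small $\varepsilon$.

\section*{Appendix 6. Proofs for spiking neurons}

\subsection*{6.1 Theorem \ref{T6}}

Define $u_i$ by formula (\ref{spk}) with $dN_j(s)$ replaced by $\omega_j(s)\,ds$, and let $\bar\omega_i=F_i(u_i)$. The martingales $N_j-\int\omega_j$ are orthogonal, so for every $t$
\begin{equation}
\mathbb E|U_i(t)-u_i(t)|^2\le\frac{F_{\max}}{2\mu}\,\sigma^2,\qquad\mathbb E|\omega_i(t)-\bar\omega_i(t)|^2\le C\sigma^2 . \label{noise}
\end{equation}
The functions $u_i$ and $\dot u_i$ are bounded by a deterministic constant $C$. For $t\ge2h$, the pair $(u,\bar\omega)$ satisfies (\ref{net}) with the extra current $e=T_\tau(\omega-\bar\omega)$. By (\ref{noise}), $\mathbb E\,e_i^2\le C\sigma^2$.

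We apply (\ref{forced}) to each realization, with $t_0=2h$ and $C_0\le CN$. We bound $\langle e,\dot{\bar\omega}\rangle$ by $\frac\gamma2\|\dot{\bar\omega}\|^2+\frac1{2\gamma}\|e\|^2$ and take expectations. This gives
\begin{equation*}
\mathbb E\int_0^{2L}\|\dot{\bar\omega}\|^2dt\le CN(1+L\sigma^2).
\end{equation*}
For $s\le L$,
\begin{equation*}
\int_0^L\|\bar\omega(t+s)-\bar\omega(t)\|^2dt\le s^2\int_0^{2L}\|\dot{\bar\omega}\|^2dt .
\end{equation*}
Together with (\ref{noise}), these two bounds prove the theorem.

\subsection*{6.2 Proposition \ref{P2}}

Let $\delta=\Delta/\pi$. Substituting $V=(\dot\omega-\delta)/2\omega$ in (\ref{mpr}) gives
\begin{equation}
\frac{\ddot\omega}{2\omega}-\frac{3\dot\omega^2}{4\omega^2}+\frac{\delta\,\dot\omega}{\omega^2}+\pi^2\omega^2-\frac{\delta^2}{4\omega^2}-J=A\omega+T_\tau\omega . \label{second}
\end{equation}
At an equilibrium, the characteristic operator is
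\begin{equation*}
\frac{\lambda^2}{2\omega}+\frac{\delta\lambda}{\omega^2}+2\pi^2\omega+\frac{\delta^2}{2\omega^3}-A-T\circ e^{-\lambda\tau}.
\end{equation*}
For $\lambda=a+i\nu$ with $a\ge0$ and $\nu\ne0$, its imaginary part divided by $\nu$ is
\begin{equation*}
\frac a\omega+\Big(\frac{\delta}{\omega^2}+\frac Rc\Big)\circ\big(e^{-a\tau}\sinc\nu\tau\big).
\end{equation*}
This is positive definite by the argument of (\ref{schur}), which proves (a).

For (b), the left-hand side of (\ref{second}) multiplied by $\dot\omega$ equals
\begin{equation*}
\frac d{dt}\Big(\frac{\dot\omega^2}{4\omega}+\frac{\pi^2\omega^3}3+\frac{\delta^2}{4\omega}-J\omega\Big)+\Big(\frac\delta2-\omega V\Big)\frac{\dot\omega^2}{\omega^2}.
\end{equation*}
Over one period, $\oint\langle\dot\omega,A\omega\rangle=\oint\langle\dot\omega,T\omega\rangle=0$ by symmetry. The periodic form of lemma \ref{L1} then gives
\begin{equation}
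\oint\langle\dot\omega,T_\tau\omega\rangle\,dt=-\frac1c\oint\int_{S^2}\langle\dot\omega^n,R\,\dot\omega^n\rangle\,dn\,dt , \label{per}
\end{equation}
where $\dot\omega^n$ denotes $q^n$ for $q=\dot\omega$. If $R\ge0$, we obtain
\begin{equation*}
\oint\int\Big(\frac\delta2-\omega V\Big)\frac{\dot\omega^2}{\omega^2}\,d\rho\,dt\le0 .
\end{equation*}
Since $\omega V<\delta/2$, we have $\dot\omega=0$ almost everywhere. Then $V=-\delta/2\omega$ is static too.

\subsection*{6.3 Proposition \ref{P3}}

Equation (\ref{glw}) says that $T_\tau\omega=\omega\,(F^{-1}(\omega)-J)$. At each point the right-hand side is a continuous function of $\omega$, so its product with $\dot\omega$ has zero integral over a period. The right-hand side of (\ref{per}) therefore vanishes.

The kernel $R$ is a nonzero multiple of $e^{-|x-y|/\ell}$, whose Fourier transform is strictly positive. Its quadratic form has a constant sign and vanishes only at zero. Hence $\dot\omega^n(t)=0$ for almost all $(t,n)$, and $\dot\omega=0$ almost everywhere.

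\begin{thebibliography}{99}

\bibitem{Am} S. Amari, Dynamics of pattern formation in lateral-inhibition type neural fields, Biol. Cybern. 27 (1977), 77--87.

\bibitem{An} D. Angeli, Systems with counterclockwise input-output dynamics, IEEE Trans. Automat. Control 51 (2006), 1130--1143.

\bibitem{AH} F. M. Atay and A. Hutt, Stability and bifurcations in neural fields with finite propagation speed and general connectivity, SIAM J. Appl. Math. 65 (2005), 644--666.

\bibitem{CDLO} J. Chevallier, A. Duarte, E. L\"ocherbach and G. Ost, Mean field limits for nonlinear spatially extended Hawkes processes with exponential memory kernels, arXiv:1703.05031.

\bibitem{CG} M. A. Cohen and S. Grossberg, Absolute stability of global pattern formation and parallel memory storage by competitive neural networks, IEEE Trans. Syst. Man Cybern. 13 (1983), 815--826.

\bibitem{CH} J. E. Colgate and N. Hogan, Robust control of dynamically interacting systems, Int. J. Control 48 (1988), 65--88.

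\bibitem{Co} S. Coombes, N. A. Venkov, L. Shiau, I. Bojak, D. T. J. Liley and C. R. Laing, Modeling electrocortical activity through improved local approximations of integral neural field equations, Phys. Rev. E 76 (2007), 051901.

\bibitem{DGVW} O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel and H.-O. Walther, \emph{Delay Equations}, Springer, 1995, chapters IX and X.

\bibitem{ER} M. Ercsey-Ravasz et al., A predictive network model of cerebral cortical connectivity based on a distance rule, Neuron 80 (2013), 184--197.

\bibitem{FF} G. Faye and O. Faugeras, Some theoretical and numerical results for delayed neural field equations, Physica D 239 (2010), 561--578.

\bibitem{GLW} P. Gosselin, A. Lotz and M. Wambst, Statistical field theory and networks of spiking neurons, arXiv preprint (2020), version of May 2022.

\bibitem{HLH} A. V. M. Herz, Z. Li and J. L. van Hemmen, Statistical mechanics of temporal association in neural networks with transmission delays, Phys. Rev. Lett. 66 (1991), 1370--1373.

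\bibitem{Ho} J. J. Hopfield, Neurons with graded response have collective computational properties like those of two-state neurons, Proc. Natl. Acad. Sci. USA 81 (1984), 3088--3092.

\bibitem{JH} V. K. Jirsa and H. Haken, Field theory of electromagnetic brain activity, Phys. Rev. Lett. 77 (1996), 960--963.

\bibitem{Lo} S. {\L}ojasiewicz, Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels, in \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, Paris, 1963, 87--89.

\bibitem{MW} C. M. Marcus and R. M. Westervelt, Stability of analog neural networks with delay, Phys. Rev. A 39 (1989), 347--359.

\bibitem{MPR} E. Montbri\'o, D. Paz\'o and A. Roxin, Macroscopic description for networks of spiking neurons, Phys. Rev. X 5 (2015), 021028.

\bibitem{NP} D. Noja and A. Posilicano, Wave equations with concentrated nonlinearities, J. Phys. A 38 (2005), 5011--5022.

\bibitem{RW} D. Reber and B. Webb, Intrinsic stability: global stability of dynamical networks and switched systems resilient to any type of time-delays, arXiv:1906.04000.

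\bibitem{Sc} I. J. Schoenberg, Metric spaces and positive definite functions, Trans. Amer. Math. Soc. 44 (1938), 522--536.

\bibitem{Se} J. Senk, K. Korvasov\'a, J. Schuecker, E. Hagen, T. Tetzlaff, M. Diesmann and M. Helias, Conditions for wave trains in spiking neural networks, arXiv:1801.06046.

\bibitem{Sm} H. L. Smith, \emph{Monotone Dynamical Systems}, American Mathematical Society, 1995.

\bibitem{VF} R. Veltz and O. Faugeras, Stability of the stationary solutions of neural field equations with propagation delays, J. Math. Neurosci. 1 (2011), article 1.

\bibitem{WC} H. R. Wilson and J. D. Cowan, A mathematical theory of the functional dynamics of cortical and thalamic nervous tissue, Kybernetik 13 (1973), 55--80.

\bibitem{Y1} H. Ye, A. N. Michel and K. Wang, Global stability and local stability of Hopfield neural networks with delays, Phys. Rev. E 50 (1994), 4206--4213.

\bibitem{Y2} H. Ye, A. N. Michel and K. Wang, Qualitative analysis of Cohen--Grossberg neural networks with multiple delays, Phys. Rev. E 51 (1995), 2611--2618.

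\end{thebibliography}

\end{document}
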